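# An approximation scheme for least median of squares regression with polynomials and rational functions of any degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for least median of squares (LMS) regression on arbitrary data take time exponential in the number of parameters. We remove this dependence for polynomial and rational models in one variable, at the price of a small additive error. Given $n$ points of total bit length $L$ with responses in $[-Y,Y]$, we find a curve whose median residual is within $\delta Y$ of the optimum, in deterministic time $\exp(O(\log n\,\log^2(L/\delta)))$. The degrees and the rank of the residual are kept exactly. Nothing is assumed about the abscissae, the positions of the outliers, or the size or the other poles of a curve that is finite at the data. The same bound holds for least trimmed squares and for rational least squares. Under the Exponential Time Hypothesis, the running time cannot be made polynomial. The problem becomes NP-hard for constant $\delta$ if one particular monomial is deleted from the polynomial model, or if a second variable is added.

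*Keywords:* Least median of squares regression; Rational approximation; Approximation algorithms; Computational geometry

## 1. Introduction

Curves must often be fitted to measurements of which many are wrong. Let the data be $n\ge2$ points $(x_i,y_i)$ with rational coordinates, and let the model be

$$y=\frac{P(x)}{Q(x)},\qquad \deg P\le p,\quad \deg Q\le q,$$

where $P$ and $Q$ are real polynomials and $Q$ vanishes at no $x_i$. We call such a function a *curve*. It has $d=p+q+1$ parameters, and $q=0$ gives polynomial regression.

For a curve $f$, let $\varepsilon_m(f)$ be the $m$th smallest of the residuals $|y_i-f(x_i)|$, and let $\varepsilon_m^*$ be its infimum over all curves. Rousseeuw's least median of squares (LMS) estimator [18] minimizes $\varepsilon_m(f)$ for $m=\lfloor n/2\rfloor+1$. Least trimmed squares minimizes $\tau_m(f)$, the root mean square of the $m$ smallest residuals, whose infimum we denote by $\tau_m^*$.

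The cost of these estimators grows rapidly with $d$. For linear models, Olson [17] approximates the median residual within a factor of 2, with time bounds $O(n\log^2n)$ for lines and $O(n^{d-1}\log n)$ for fixed $d>2$. Erickson, Har-Peled and Mount [9] need about $n^d$ time for the exact solution and about $n^{d-1}/\delta$ for a factor of $1+\delta$. Even the usual sampling heuristic needs about $2^d$ trials to draw a sample free of outliers. For general linear models with unbounded $d$, the problem is NP-hard (see [6]).

Polynomials of high degree have been studied separately. If the good points lie exactly on the curve and are numerous enough, decoding algorithms for Reed–Solomon codes apply [20,4]. Arora and Khot [2] allowed noise, showed that there can be exponentially many well-separated fits, and analyzed an exponential-time search. Polynomial-time recovery is known when the outliers are placed at random and form a minority [12,16,3], but these methods do not optimize the fit on arbitrary data. For $q>0$ even least squares is a nonconvex problem, usually treated by iterations with no global guarantee [13]. We know of no earlier algorithm for either model that approximates the LMS optimum on arbitrary data in time subexponential in $d$.

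We give a quasi-polynomial one. Throughout, $L$ is the bit length of the input, $Y=\max_i|y_i|$, $1/\delta$ is a positive integer, and $m,p,q\le n$.

**Theorem 1.** *A curve $g$ with $\varepsilon_m(g)\le\varepsilon_m^*+\delta Y$ can be found deterministically in time*

$$\exp\big(O(\log n\,\log^2(L/\delta))\big).$$

*So can a curve $g$ with $\tau_m(g)\le\tau_m^*+\delta Y$. If $q=0$, then $Y$ may be replaced by $\varepsilon_n^*$, the error of the minimax fit to all the points.*

The case $m=n$ of the second statement is global rational least squares. Since the dependence on $\delta$ is also quasi-polynomial, the additive error can usually be turned into a factor.

**Corollary 2.** *Suppose that $\varepsilon_m^*>0$. Put $\kappa=Y/\varepsilon_m^*$, or $\kappa=\varepsilon_n^*/\varepsilon_m^*$ if $q=0$. A curve $g$ with $\varepsilon_m(g)\le(1+\delta)\varepsilon_m^*$ can be found in time $\exp(O(\log n\,\log^2(L\kappa/\delta)))$, without knowledge of $\kappa$.*

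Section 4 also bounds $\kappa$ for randomly perturbed data. Section 5 shows that some dependence on $\kappa$ is needed, under standard complexity assumptions.

The main obstacle is that an LMS fit is under no control at the points it rejects. An optimal polynomial can be exponentially large there, as happens when the good points follow a Chebyshev polynomial over half of the range. A rational fit can have poles between any two abscissae. We therefore search over the complex zeros and poles of the curve, and measure all errors in relative terms.

Olson relaxes the LMS problem by giving each point its own line, subject to a common slope. We give each abscissa its own curve, subject to agreement on a few short summaries. These summaries are short because well-separated roots act through a few moments, which is the principle of the fast multipole method [11]. Moment matching is used to build small covers in [7]. We combine this with dynamic programming over guessed boundary data, as in [1], and with list trimming, as in [14].

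## 2. A relaxed LMS problem

We solve a more general problem. Each index $i$ comes with an abscissa $x_i$ and a finite list of bounded closed intervals, each with a cost. All numbers are rational, and the abscissae need not be distinct. A *selection* chooses $m$ indices and one interval $I_i$ for each of them. Its cost is the sum of the costs of these intervals.

A curve $f$ *meets* the selection if $f(x_i)\in I_i$ for every chosen $i$. It *nearly meets* the selection if, for every chosen $i$, we have $f(x_i)\in\lambda_iI_i$ for some $\lambda_i\in[(1+\delta)^{-1},1+\delta]$.

**Theorem 3.** *In deterministic time $\exp(O(\log n\,\log^2(L/\delta)))$ one can either report correctly that no selection can be met, or return a selection together with a curve that nearly meets it. The returned selection costs no more than any selection that can be met.*

The cheapest selection met by the zero function is found directly, and is compared at the end with the result of the search below.

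**Relative distance.** Let $X$ be the set of distinct abscissae and put $\eta=\delta/(16dn)$. For real numbers $u,v$, let $D(u,v)$ be the least $k\ge0$ such that $u=\lambda v$ for some $\lambda\in[(1+\eta)^{-k},(1+\eta)^k]$. It is infinite if there is no such $k$. For $S\subseteq X$ put

$$D_S(f,g)=\max_{x\in S}D(f(x),g(x)),$$

with $D_\emptyset=0$. This distance is symmetric and satisfies the triangle inequality, and

$$D_S(f_1f_2,\,g_1g_2)\le D_S(f_1,g_1)+D_S(f_2,g_2).$$

Comparing it with an integer takes only rational arithmetic.

**Candidate roots.** Let $b$ be an integer, polynomial in $L$, to be fixed in Lemma 5. Define

$$Z=\{x+2^j\tfrac{\eta}{4}(u+v\sqrt{-1}) : x\in X,\ |j|\le b,\ |u|,|v|\le 8/\eta\},$$

$$\Gamma=\{\pm2^j(1+u\eta): |j|\le b,\ 0\le u\le1/\eta\},$$

where $j,u,v$ are integers. Both sets have size polynomial in $L/\delta$, and $X\subseteq Z$.

A *product* is a formal quotient $P/Q$ of monic real polynomials, of degrees at most $p$ and $q$, whose roots lie in $Z$, with no root of $Q$ in $X$. Its *type* is $(\deg P,\deg Q)$. Its *roots* are those of $P$ and of $Q$.

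**Clusters.** The set $X$ is a cluster. A cluster with more than one element is split into two child clusters at a largest gap between consecutive elements. This gives a binary tree with at most $2n-1$ clusters.

For $C\ne X$, let $g_C$ be the length of the gap at which the parent of $C$ was split. Gaps inside $C$ have length at most $g_C$, and all other abscissae are at distance at least $g_C$ from $C$. Let $\Delta_C$ be the closed disc in the complex plane with center and radius

$$c=\frac{\min C+\max C}{2},\qquad r=\frac{\max C-\min C}{2}+\frac{g_C}{3}.$$

Let $\Delta_X$ be the whole plane. The discs of two siblings are disjoint. They lie in the disc of their parent, because $g_C$ does not increase down the tree. Since $r\le ng_C/2$, we have

$$\frac{|x-c|}{r}\le1-\frac1{2n}\quad(x\in C),\qquad \frac{r}{|x-c|}\le1-\frac1{2n}\quad(x\in X\setminus C).\tag{1}$$

**Dictionaries.** We associate three kinds of function with a cluster $C$. Each kind is compared on its own *test set*.

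| Kind | Definition | Test set |
|---|---|---|
| inner | a product with all its roots in $\Delta_C$ | $X\setminus C$ |
| outer | an element of $\Gamma$ times a product with no root in $\Delta_C$ | $C$ |
| own | an inner function with no root in the disc of a child of $C$ | $X$ |

A *dictionary* for one kind is a list of functions of that kind. Every function of the kind must be within distance $d$, on the test set, of a listed function of the same type. Small dictionaries are constructed in Section 4.

**The relaxed problem.** Choose a selection, and label every cluster $C$ with functions $U_C,V_C,W_C$ from its inner, outer and own dictionaries, respectively. If $C$ has children $A$ and $B$, we require

$$\operatorname{type}U_C=\operatorname{type}U_A+\operatorname{type}U_B+\operatorname{type}W_C,\qquad D_{X\setminus C}(U_C,\,U_AU_BW_C)\le4d,\tag{2}$$

$$D_A(V_A,\,V_CW_CU_B)\le4d,\qquad D_B(V_B,\,V_CW_CU_A)\le4d.\tag{3}$$

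If $C=\{x\}$ is a leaf, we require (2) with $U_A=U_B=1$. We also require, for every chosen $i$ with $x_i=x$, that

$$D\big(V_C(x)W_C(x),\,v\big)\le3d\quad\text{for some }v\in I_i.\tag{4}$$

The goal is to minimize the cost of the selection. Each abscissa is thus fitted by its own function $V_CW_C$, and the only conditions link a cluster to its children.

## 3. Is the relaxation faithful?

**Proposition 4.** *Every selection that is met by some curve, but not by the zero function, belongs to a solution of the relaxed problem. Conversely, in any solution of the relaxed problem,*

$$g=V_X\prod_C W_C$$

*is a curve that nearly meets the selection.*

**Proof.** The first statement is given by Lemmas 5 and 6, and the second by Lemma 7. □

**Lemma 5.** *Suppose that a selection is met by some curve, but not by the zero function. Then it is met by a curve $f$ such that $D_X(f,f^*)\le d$ for some $f^*$ that is an element of $\Gamma$ times a product.*

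**Proof.** Take a curve that meets the selection, and let $s_x$ be the sign of its denominator at $x\in X$. Write $I_i=[\alpha_i,\beta_i]$. Consider the system

$$s_xQ(x)\ge1\quad(x\in X),\qquad \alpha_is_{x_i}Q(x_i)\le s_{x_i}P(x_i)\le\beta_is_{x_i}Q(x_i)\quad(i\text{ chosen}).$$

It is linear in the coefficients of $P$ and $Q$, and it is feasible by scaling. Hence it has a rational solution of bit length polynomial in $L$ [19, Chapter 10]. The curve $f=P/Q$ meets the selection, so $P\ne0$.

For $x\in X$, the polynomials $P(x+t)$ and $Q(x+t)$ in $t$ also have polynomial bit length. Apply Cauchy's root bound to them and to their reversals. For a suitable $b$ polynomial in $L$, their nonzero roots have modulus in $[2^{-b},2^b]$. We take $b$ so large that the ratio of the leading coefficients of $P$ and $Q$ has modulus in this range too. That ratio is within distance 1 of an element of $\Gamma$.

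Leave the roots that belong to $X$ unchanged. For any other root $\zeta$, let $x$ be the nearest abscissa, taking the smaller in a tie, and let $2^j\le|\zeta-x|<2^{j+1}$. Round the real and imaginary parts of $\zeta-x$ toward zero, to multiples of $2^j\eta/4$. This yields $\zeta^*\in Z$ and commutes with conjugation. For every $x'\in X$,

$$\left|\frac{x'-\zeta^*}{x'-\zeta}-1\right|\le\frac\eta2.$$

In particular $\zeta^*\notin X$. A real linear factor moves by distance at most 1 on $X$, and the factor of a conjugate pair by at most 2. The total, including the leading coefficient, is at most $p+q+1=d$. □

**Lemma 6.** *A selection as in Lemma 5 admits labels satisfying (2)–(4).*

**Proof.** For each cluster $C$, factor $f^*=U_C^*V_C^*$, where $U_C^*$ consists of the monic factors with roots in $\Delta_C$. Let $W_C^*$ consist of those factors of $U_C^*$ whose roots lie in no child's disc. The discs are symmetric about the real axis, so these are inner, outer and own functions. The nesting of the discs gives

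$$U_C^*=U_A^*U_B^*W_C^*,\qquad V_A^*=V_C^*W_C^*U_B^*,\qquad V_B^*=V_C^*W_C^*U_A^*.$$

At a leaf, $U_C^*=W_C^*$ and $V_C^*W_C^*=f^*$.

Replace each function by a dictionary entry of the same type within distance $d$. Each inequality in (2) and (3) involves at most four functions, and is evaluated on a subset of the test set of each. So (2) and (3) hold. At a leaf $\{x\}$, the value $V_C(x)W_C(x)$ is within $2d$ of $f^*(x)$, and hence within $3d$ of $f(x)$. This is (4). □

**Lemma 7.** *In a solution of the relaxed problem, $g$ is a curve that nearly meets the selection.*

**Proof.** An outer function for $X$ has no roots, so $V_X$ is a constant. By (2), the types of all the $W_C$ add up to the type of $U_X$, which is at most $(p,q)$. No denominator vanishes on $X$. Thus $g$ is a curve.

Let $s_C$ be the number of clusters in the subtree of $C$. Let $\hat U_C$ be the result of multiplying the own labels in that subtree, and let $\hat V_C$ be $V_X$ times all the other own labels. Induction from the leaves, using (2), gives

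$$D_{X\setminus C}(U_C,\hat U_C)\le4ds_C.$$

We claim that

$$D_C(V_C,\hat V_C)\le4d(s_X-s_C).$$

This is clear for $C=X$. Suppose it holds for a cluster $C$ with children $A$ and $B$. Since $\hat V_A=\hat V_CW_C\hat U_B$, and $A$ lies in both $C$ and $X\setminus B$, condition (3) gives

$$D_A(V_A,\hat V_A)\le4d+4d(s_X-s_C)+4ds_B=4d(s_X-s_A).$$

The same argument applies to $B$, which proves the claim.

At a leaf $C=\{x\}$ we have $g=\hat V_CW_C$. By the claim and (4), $g(x)$ is within distance $4d(2n-2)+3d\le8dn$ of a point of each interval chosen at $x$. Finally, $(1+\eta)^{8dn}\le e^{\delta/2}\le1+\delta$. □

## 4. Solving the relaxed problem

Although there are exponentially many products, few of them can be told apart on a test set.

**Lemma 8.** *For each cluster, the functions of each kind can be divided into at most*

$$M=\exp\big(O(\log n\,\log^2(L/\delta))\big)$$

*classes, so that two functions in the same class have the same type and are within distance 1 on the test set.*

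**Proof.** First consider functions of a real variable of the form

$$\varphi(t)=\sum_j\pm\ln|1-a_jt|,\qquad |t|\le1-\frac1{2n},\tag{5}$$

with at most $d$ terms and complex $|a_j|\le1$. Their domain is covered by the $O(\log n)$ intervals $|t-t_0|\le\rho/2$, where $\rho=2^{-l}$, $t_0=\pm(1-\rho)$ and $0\le l\le\lceil\log_22n\rceil$.

On one such interval put $s=(t-t_0)/\rho$ and $w_j=a_j\rho/(1-a_jt_0)$. Then $|s|\le1/2$, $|w_j|\le1$, and $1-a_jt=(1-a_jt_0)(1-w_js)$. Therefore

$$\varphi(t)=\varphi(t_0)-\sum_{k\ge1}\frac{s^k}{k}\sum_j\pm\operatorname{Re}w_j^k.$$

The constant term has absolute value at most $d\ln 4n$, and every other coefficient has absolute value at most $d$. The terms beyond $K=\lceil\log_2(16d/\eta)\rceil$ contribute at most $\eta/16$.

Classify $\varphi$ by rounding the first $K+1$ coefficients on every interval down to multiples of $\eta/8$. There are $\exp(O(\log n\,\log^2(n/\eta)))$ classes. Two functions in one class differ by at most $\eta/4+\eta/8=3\eta/8$ throughout the domain.

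Now let $C\ne X$ have a disc with center $c$ and radius $r$. An inner function $P/Q$ with roots $\zeta_j$ equals

$$(x-c)^{\deg P-\deg Q}\prod_j(1-a_jt)^{\pm1},\qquad t=\frac r{x-c},\quad a_j=\frac{\zeta_j-c}{r}.$$

An outer function $f$ equals

$$f(c)\prod_j(1-a_jt)^{\pm1},\qquad t=\frac{x-c}{r},\quad a_j=\frac r{\zeta_j-c}.$$

In both cases $|a_j|\le1$, and (1) places $t$ in the domain of (5) whenever $x$ is in the test set. The nonreal $a_j$ occur in conjugate pairs, so the product over $j$ is positive and equals $e^{\varphi(t)}$.

Classify inner functions by their type and the class of $\varphi$. For outer functions, also record the sign of $f(c)$ and the value of $\ln|f(c)|$ rounded down to a multiple of $\eta/8$. Since $f(c)$ is a nonzero rational of bit length polynomial in $L/\delta$, there are only polynomially many such records. Within a class the signs agree, and the logarithms of the absolute values differ by at most $\eta/2\le\ln(1+\eta)$.

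For $C=X$, the inner functions have an empty test set and the outer functions are the elements of $\Gamma$, so both cases are trivial.

An own function of a cluster with children $A$ and $B$ is inner for that cluster and outer for $A$ and for $B$. The three test sets cover $X$, so we use the common refinement of the three classifications. An own function of a leaf $\{x\}$ is inner, and it remains to record its value at $x$. This value is zero or a rational of polynomial bit length, and is treated like $f(c)$. □

**Proof of Theorem 3.** We build each dictionary in order of increasing total degree. For type $(0,0)$ we list the function 1, or all of $\Gamma$ in the outer case.

For any other type, we form candidates of that type by multiplying or dividing an earlier entry by one real linear or irreducible quadratic factor that is permitted for the kind. We scan the candidates, and keep one only if its distance on the test set from every kept candidate of that type exceeds 1. The kept candidates lie in different classes of Lemma 8, so there are at most $M$ of them.

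By induction, a function with $k$ irreducible factors is within distance $k$ of an entry of its type. Indeed, remove one factor, replace the rest by an entry within distance $k-1$, and restore the factor. The result is a candidate, and so is within distance 1 of an entry. As $k\le d$, the list is a dictionary.

The relaxed problem is now solved from the leaves upward. For each cluster $C$, each label $(U_C,V_C,W_C)$ and each $j\le m$, we compute the least cost of choosing $j$ indices with abscissae in $C$, subject to the conditions inside the subtree of $C$.

At a leaf, we check (2), find for each index its cheapest interval satisfying (4), and take the $j$ cheapest of these. At any other cluster, we minimize over the labels of the children that satisfy (2) and (3), and over the ways of dividing $j$ between them. The answer is the best entry for $X$ with $j=m$.

All of this takes time polynomial in $M$ and $L/\delta$. After comparison with the zero function, Proposition 4 gives the theorem. □

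**Proof of Theorem 1.** We may assume $Y>0$. Put $h=\delta Y/4$. The zero function shows that $\varepsilon_m^*,\tau_m^*\le Y$.

For $\varepsilon=h,2h,\dots$, give index $i$ the single interval $[y_i-\varepsilon,y_i+\varepsilon]$ and apply Theorem 3 with accuracy $\delta/4$. Stop when a curve $g$ is first returned. At that point $\varepsilon\le\varepsilon_m^*+h$, and the intervals lie in $[-3Y,3Y]$. Hence $\varepsilon_m(g)\le\varepsilon+3h\le\varepsilon_m^*+\delta Y$.

For trimmed squares, give index $i$ the intervals centered at $y_i$ with radii $h,2h,\dots,2nY$. The cost of an interval is the square of its radius. A curve with $\tau_m(f)\le\tau_m^*+h$ has its $m$ smallest residuals bounded by $2nY$. It therefore meets a selection whose radii have root mean square at most $\tau_m^*+2h$. Apply Theorem 3 with accuracy $\delta/(6n)$. The intervals lie in $[-3nY,3nY]$, so each chosen residual of $g$ exceeds its radius by at most $2h$. Thus $\tau_m(g)\le\tau_m^*+4h$.

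If $q=0$, we first compute the minimax polynomial by linear programming and subtract it from the data. This replaces $Y$ by $\varepsilon_n^*$ and increases $L$ only polynomially. □

**Proof of Corollary 2.** If $q=0$, subtract the minimax polynomial first. Apply Theorem 1 with accuracy $2^{-k}$ for $k=1,2,\dots$, and stop when the curve found satisfies $2^{-k}Y\le\delta\,\varepsilon_m(g)/2$. Then

$$\varepsilon_m^*\ge(1-\delta/2)\,\varepsilon_m(g)\ge\varepsilon_m(g)/(1+\delta).$$

The test succeeds at the latest when $2^{-k}\le\delta/(2\kappa)$. □

We now estimate $\kappa$ for polynomial regression with $m\ge2d$ when the responses carry a little noise. Let

$$y_i=f_0(x_i)+e_i+\sigma\xi_i,\qquad 0<\sigma\le1.$$

The abscissae, the polynomial $f_0$ of degree at most $p$, and the errors $e_i\in[-1,1]$ are fixed arbitrarily in advance. The $\xi_i$ are independent standard normal variables. Fix $0<\beta<1/2$ and put $t=\sigma\beta/n^3$.

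If a given set of $m$ responses is within $t$ of a polynomial, then $m-d$ orthonormal coordinates perpendicular to the model are each at most $t\sqrt n$ in absolute value. These coordinates are independent normal variables of variance $\sigma^2$. Hence

$$\Pr[\varepsilon_m^*\le t]\le n^m(t\sqrt n/\sigma)^{m/2}\le\beta.$$

By Markov's inequality, $\varepsilon_n^*\le2n/\beta$ except with probability $\beta$. Rounding the responses by at most $t/2$ changes each optimum by at most $t/2$. So, for the rounded data, $\kappa\le5n^4/(\sigma\beta^2)$ with probability at least $1-2\beta$. Corollary 2 then gives a factor of $1+\delta$ in time quasi-polynomial in $L/(\sigma\beta\delta)$.

## 5. Higher dimensions and lower bounds

All instances in this section have $q=0$ and $m=\lfloor n/2\rfloor+1$. Two of the reductions start from the NP-complete Partition problem, which asks whether given positive integers $a_j$ admit signs with $\sum_j\pm a_j=0$.

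The algorithm depends on moving every root independently. The next result shows that a single linear condition on the coefficients destroys the conclusion. The use of a missing monomial to encode a sum is known [8], as is the use of cubic curves for the hardness of decoding [5]. Here two nearly equal abscissae turn exact hardness into a constant gap.

**Theorem 9.** *For responses in $\{-1,0,1\}$, it is NP-hard to distinguish $\varepsilon_m^*=0$ from $\varepsilon_m^*\ge1/3$ in each of the following models, where the degree is part of the input:*

*(a) polynomials in one variable $t$, of degree at most $k+1$, with no term in $t^k$;*

*(b) polynomials in two variables of total degree at most $p$.*

**Proof.** Take a Partition instance $a_1,\dots,a_k$. Appending two equal numbers larger than the sum of the others does not change the answer, so we may assume that $k=3p-1$.

Let $W=1+\sum_ja_j$. Put $w_j=3^jW$ for $j<k$ and $w_k=-\sum_{j<k}w_j$. The set $T$ of the numbers $w_j\pm a_j$ consists of $2k$ distinct nonzero integers.

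Suppose that $k$ elements of $T$ sum to zero, with $c_j\in\{0,1,2\}$ of them taken from the $j$th pair. Then $\sum_{j<k}(c_j-c_k)3^j=0$. This forces all the $c_j$ to be equal, and hence equal to 1. So $k$ elements of $T$ sum to zero exactly when the Partition instance is solvable.

Put

$$H=(k+1)!\,\big(\max_{t\in T}|t|\big)^{(k+1)^2},\qquad \omega=\frac1{4(k+1)H}.$$

The data for (a) are:

- the points $(t,0)$ for $t\in T$;
- $4k$ copies of $(0,0)$ and $4k$ copies of $(\omega,1)$;
- $2k$ copies each of $(0,1)$, $(0,-1)$ and $(\omega,0)$, and $2k-1$ copies of $(\omega,-1)$.

Thus $n=18k-1$ and $m=9k$.

If $t_1,\dots,t_k\in T$ sum to zero, then $t\prod_j(t-t_j)$ belongs to the model. Scaled to equal 1 at $\omega$, it passes through $9k$ of the points.

Suppose instead that there are no such elements, and that some $F$ in the model has $\varepsilon_m(F)\le1/3$. It fits at most one response value at each abscissa. If it missed $(0,0)$ or $(\omega,1)$, it would fit at most $8k$ points. So $F(\omega)\ge2/3$, and $|F|\le1/3$ at 0 and at $k$ elements of $T$.

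The integer matrix that evaluates the $k+1$ monomials of the model at these $k+1$ numbers is nonsingular. Otherwise a nonzero member of the model would have these numbers as all of its roots, and they would sum to zero. By Cramer's rule, every coefficient of $F$ is at most $H$ in absolute value. Then $F(\omega)\le1/3+(k+1)H\omega<2/3$, a contradiction.

For (b), replace each abscissa $t$ by the point $(t,t^3)$. On this cubic, the monomials of total degree at most $p$ give exactly the powers $t^j$ with $0\le j\le3p$ and $j\ne3p-1$. This is the model in (a). □

We return to ordinary polynomials in one variable. It is NP-hard to decide whether $\varepsilon_m^*=0$ (compare [10]). Given positive integers $a_0,\dots,a_k$, take $p=k-1$, the point $(0,a_0)$, and the points $(j,\pm a_j/\binom kj)$ for $1\le j\le k$. Here $m=k+1$, and an exact fit uses one point at each abscissa. Such a fit exists exactly when the $k$th difference of the chosen responses can vanish, which is the Partition condition. Hence $\kappa$ cannot be removed from Corollary 2 unless NP has quasi-polynomial algorithms.

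Nor can the running time in Theorem 1 be made polynomial. We use the Exponential Time Hypothesis in the following form: satisfiability cannot be decided in time $2^{o(N)}$ for formulas with $N$ variables, at most three literals per clause and at most three occurrences per variable. This form follows from the sparsification lemma [15] by the usual splitting of variables. Packing Boolean data by Chinese remaindering is also used in [21].

**Theorem 10.** *Under the Exponential Time Hypothesis, no algorithm finds a polynomial $g$ of degree at most $p$ with $\varepsilon_m(g)\le\varepsilon_m^*+\delta Y$ in time $\exp(o(\ell^2/\log\ell))$, where $\ell=\log(L/\delta)$.*

**Proof.** Take a formula as above with $N$ large. Put $s=\lceil\log_2N\rceil$ and $p=\lceil\sqrt{N/s}\,\rceil$. Color the variables with seven colors so that variables sharing a clause have different colors. Cut the color classes into at most $p+7$ groups, each of at most $ps$ variables, and arrange each group in $p$ rows of at most $s$ variables. Give each group its own prime between $2^s$ and $2^{s+1}$. The product $R$ of these primes is $2^{O(ps)}$.

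Integers $z_1,\dots,z_p$ specify an assignment: row $i$ of the group with prime $\pi$ is read from the low bits of $z_i\bmod\pi$. By Chinese remaindering, every assignment arises with $0\le z_i<R$.

For each clause choose an integer $x$, with $p<x\le N^{O(1)}$, such that $x\equiv i\pmod\pi$ for the row $i$ and prime $\pi$ of each of its variables. These primes are distinct, so this is possible, and we may use different integers for different clauses. Call an integer $v$ *acceptable* at $x$ if the clause is satisfied when each of its variables is read from $v\bmod\pi$.

Let $F$ be the polynomial of degree at most $p$ with $F(0)=0$ and $F(i)=z_i$ for $1\le i\le p$. It takes integer values at integers, and $p!\,F$ has integer coefficients. Since $\pi>p$, the congruence $x\equiv i$ implies $F(x)\equiv z_i\pmod\pi$. So the assignment satisfies a clause exactly when $F(x)$ is acceptable at its abscissa $x$.

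Let $\Lambda=(p+1)x_{\max}^p=2^{O(ps)}$, where $x_{\max}$ is the largest clause abscissa. At every clause abscissa, $\Lambda$ bounds the sum of the absolute values of the Lagrange basis polynomials for the nodes $0,\dots,p$.

As data, take $(i,v)$ for $1\le i\le p$ and all integers $0\le v<R$. At each clause abscissa $x$, take $(x,v)$ for all acceptable $v$ with $|v|\le\Lambda R$. Suppose that this gives $n_0$ points over $r$ abscissae; note that $n_0\ge2r$. Add $n_0-2r+1$ copies of $(0,0)$. Then $m$ is the number of these copies plus $r$.

If the formula is satisfiable, the corresponding $F$ shows that $\varepsilon_m^*=0$. Conversely, suppose that $\varepsilon_m(g)<1/(2\Lambda)$. Then $g$ fits $(0,0)$ and one point at every other abscissa. Let $F$ interpolate the points fitted at $0,\dots,p$. For a point $(x,v)$ fitted at a clause abscissa,

$$|F(x)-v|\le|F(x)-g(x)|+|g(x)-v|<1.$$

Hence $F(x)=v$, and the formula is satisfiable.

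Since $Y\le\Lambda R$, accuracy $\delta=1/(4\Lambda^2R)$ decides satisfiability. The instance is built in time $2^{O(ps)}=2^{o(N)}$. It has $\ell=O(\sqrt{N\log N})$, so $\ell^2/\log\ell=O(N)$. □

## 6. Summary

For polynomial and rational models in one variable, the LMS and least trimmed squares optima can be approximated within $\delta\max_i|y_i|$ in time quasi-polynomial in the input length and $1/\delta$. This holds for every degree, every rank and every point set. A factor of $1+\delta$ for LMS follows whenever the optimum is positive, in time that is also quasi-polynomial in the ratio of the largest response to that optimum. Under standard assumptions, this ratio cannot be dropped, the time cannot be made polynomial, and the result does not extend to surfaces.

The dictionaries are far too large for direct use, and we make no claim of practical speed. The upper bound has the third power of the logarithm in the exponent, while the lower bound has nearly the second. We have not closed this gap.
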